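# A Short Proof of the Conservative Threshold for Structure Discovery in Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some families of distributions, the edges of a graphical model are the non-zero entries of the precision matrix. Bounliphone and Blaschko (2016) proposed a threshold for testing these entries without assuming Gaussian data, and their main theorem states that the false positive probability is below the significance level. We give a short proof that the bound holds for every distribution with finite fourth moments and invertible covariance, at all sufficiently large sample sizes. The proof consists of the central limit theorem and one variance inequality. It needs neither Weyl's theorem nor an assumption on eigenvectors, covers both the eigenvalue and the trace threshold, and allows the distribution dependent constant to be replaced by 1. At levels up to 0.05, the same inequality controls all entries simultaneously. We also show that the restriction to large samples is necessary: read as a claim about every sample size, the original statement is false.

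## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent once all other variables are known. For Gaussian data, the graph is the pattern of non-zero entries of the precision matrix $\Theta=\Sigma^{-1}$ (Dempster, 1972). Structure discovery therefore requires a rule for deciding when an estimated entry $\hat\Theta_{ij}$ is too large to be sampling error. Bounliphone and Blaschko (2016, Theorem 6) give such a rule for general distributions, with computation linear in the sample size $n$. Their theorem is the subject of this paper.

The original argument has three stages. It bounds $\|\hat\Sigma-\Sigma\|_2$ by a Gaussian approximation, passes to eigenvalues by Weyl's theorem, and absorbs the movement of the eigenvectors into a distribution dependent constant $\mu$. The shortest later argument that we know of is that of Popordanoska et al. (2022, Section 5), who replace the third stage with a perturbation bound for the matrix inverse. Both arguments rest on the same first stage, Lemma 1 of each paper. The eigenvalue bound in that lemma is false in general, even asymptotically (Remark 2), so a proof has to avoid it.

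A separate line of work studies the limiting distribution of $\hat\Theta$ by the delta method. This limit is classical, and Duttweiler et al. (2023, Proposition 1) state it under finite fourth moments. Drton and Perlman (2004) for Gaussian data, and Wasserman et al. (2014) more generally, use normal approximations to obtain simultaneous intervals for partial correlations. Those procedures do not use the threshold studied here.

In this paper, we borrow the linearization from the second line of work and compare the variance of each entry directly with the threshold. The new step is this comparison (Lemma 2). It makes a confidence bound on $\|\hat\Sigma-\Sigma\|_2$ unnecessary, and with it the later stages of the earlier arguments.

We prove the theorem for each fixed distribution and all sufficiently large $n$. This is the regime of the Gaussian approximation in the original proof, and Popordanoska et al. (2022) state their bound asymptotically as well. The introduction of the 2016 paper also claims validity at every sample size. That claim cannot be proved, as Theorem 2 gives counterexamples.

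## 2 Preliminary definitions

This section fixes the testing problem (Section 2.1) and the estimators (Section 2.2). Table 1 collects the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $\Sigma,\ \Theta$ | Covariance and precision matrices of $X\in\mathbb R^p$ |
| $\hat\Sigma,\ \hat\Theta$ | Unbiased sample covariance and its inverse |
| $\alpha_k,\ \hat\alpha_k$ | Eigenvalues of $\Sigma$ and $\hat\Sigma$, in decreasing order |
| $\theta_i$ | The $i$-th column of $\Theta$ |
| $U(A)$ | The vector $(A_{kl})_{k\le l}$, for a symmetric matrix $A$ |
| $\Phi,\ \varphi$ | Standard normal distribution function and density |
| $G(x)$ | The two-sided tail $2(1-\Phi(x))$, with $G(\infty)=0$ |
| $\delta,\ z$ | Significance level and $z=\Phi^{-1}(1-\delta/2)$, so that $G(z)=\delta$ |

### 2.1 Testing an entry of the precision matrix

Let $x_1,\dots,x_n$ be independent copies of $X$. We test

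$$H_0(i,j):\ \Theta_{ij}=0\qquad\text{against}\qquad H_1(i,j):\ \Theta_{ij}\ne0 .$$

Throughout, $\Sigma$ is invertible and $\operatorname E\|X\|^4<\infty$. These conditions are needed for $\Theta$ and the covariance of $\hat\Sigma$ to exist. We take $p\ge2$, since $H_0$ cannot hold on the diagonal. All our statistics are translation invariant, so we also take $\operatorname EX=0$.

### 2.2 A U-statistic estimator of the covariance

**Definition 1** (Covariance estimator). With $\bar x$ the sample mean,

$$\hat\Sigma=\frac1{n-1}\sum_{r=1}^n(x_r-\bar x)(x_r-\bar x)^T=\frac1n\sum_{r=1}^n x_rx_r^T-R,\qquad R=\frac1{n(n-1)}\sum_{r\ne s}x_rx_s^T. \tag{2.1}$$

**Definition 2** (Covariance of the estimator). Let $\Gamma$ be the covariance matrix of $U\big((X-\operatorname EX)(X-\operatorname EX)^T\big)$, and let $\hat\Gamma$ be the same quantity for the empirical distribution. We write $C$ for either of

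$$\operatorname{Cov}\big(U(\hat\Sigma)\big)\quad\text{(exact)},\qquad\qquad\frac{n-2}{n(n-1)}\,\hat\Gamma\quad\text{(plug-in)}.$$

Bounliphone and Blaschko state their theorem with the exact matrix, and their algorithm computes the plug-in matrix. We treat both at once.

## 3 Structure Discovery in Undirected Graphical Models

We first record the limiting distribution of $\hat\Sigma$ (Section 3.1). We then define the threshold and prove that it is conservative (Section 3.2).

### 3.1 Distribution of the U-statistic estimator

The following standard lemma is a special case of the theory of Hoeffding (1948). We write $\lambda$ for the largest eigenvalue of $\Gamma$.

**Lemma 1** (Asymptotic normality). *As $n\to\infty$, $\sqrt n(\hat\Sigma-\Sigma)$ converges in distribution to a symmetric matrix $Z$ with $U(Z)\sim\mathcal N(0,\Gamma)$, and $nC\to\Gamma$ in probability. Moreover, $\lambda>0$.*

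*Proof.* Two summands of $R$ are uncorrelated unless they involve the same pair of observations, so

$$\operatorname E\|R\|_F^2=\frac{(\operatorname{Tr}\Sigma)^2+\operatorname{Tr}(\Sigma^2)}{n(n-1)}. \tag{3.1}$$

Thus $\sqrt n(\hat\Sigma-\Sigma)$ differs from $n^{-1/2}\sum_r(x_rx_r^T-\Sigma)$ by a term tending to zero in mean square. This gives $nC\to\Gamma$ for the exact matrix, and the central limit theorem gives the limit $Z$. The entries of $\hat\Gamma$ are polynomials in sample moments of order at most four, so the plug-in case follows from the law of large numbers. Finally, $\lambda=0$ would mean that $XX^T=\Sigma$ almost surely, which is impossible since $\Sigma$ has rank $p\ge2$. ∎

### 3.2 Hypothesis test using the conservative threshold

**Definition 3** (Threshold of Bounliphone and Blaschko). Let $\varepsilon$ be either of

$$\varepsilon_{\rm Eig}=z\sqrt{2\lambda_{\max}(C)},\qquad\varepsilon_{\rm Trace}=z\sqrt{2\operatorname{Tr}C}.$$

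For a constant $\mu$, put

$$t=\mu\sqrt{\sum_{k=1}^p\left(\frac{\varepsilon}{\hat\alpha_k(\hat\alpha_k-\varepsilon)}\right)^2}\qquad\text{if }\varepsilon<\hat\alpha_p. \tag{3.2}$$

Otherwise, and in particular when $\hat\Sigma$ is singular, $t=\infty$ and the threshold is never reached. The test rejects $H_0(i,j)$ when $|\hat\Theta_{ij}|\ge t$.

The original theorem prints $\Phi$ for $\Phi^{-1}$ in the definition of $\varepsilon$. We follow Lemma 1 and Algorithm 1 of that paper, which have $\Phi^{-1}$. The original theorem also requires $\mu$ to satisfy, with high probability,

$$\|\hat\Theta-\Theta\|_F^2\le\mu\sum_{k=1}^p\left(\frac1{\alpha_k}-\frac1{\hat\alpha_k}\right)^2. \tag{3.3}$$

We assume only $\mu\ge1$, which (3.3) implies (Appendix A).

The proof of Theorem 1 rests on the following inequality.

**Lemma 2** (Variance bound). *Let $\sigma_{ij}$ be the standard deviation of $\theta_i^TZ\theta_j$, and let $\tau=\sqrt{2\lambda}\,\|\Theta^2\|_F$. Then*

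$$\sum_{i\le j}\sigma_{ij}^4<\tau^4 .$$

*In particular, $\sigma_{ij}<\tau$ for all $i,j$.*

*Proof.* Define the vector $v$ by $v^TU(A)=\theta_i^TA\theta_j$ for all symmetric $A$. By the Cauchy–Schwarz inequality,

$$|v^TU(A)|\le\|\theta_i\|\,\|\theta_j\|\,\|A\|_F\le\sqrt2\,\|\theta_i\|\,\|\theta_j\|\,\|U(A)\| .$$

Taking $U(A)=v$ gives $\|v\|\le\sqrt2\,\|\theta_i\|\,\|\theta_j\|$. Since $\|\theta_i\|^2=(\Theta^2)_{ii}$,

$$\sigma_{ij}^2=v^T\Gamma v\le2\lambda\,(\Theta^2)_{ii}(\Theta^2)_{jj}. \tag{3.4}$$

Square this, sum over $i\le j$, and add the positive terms with $i>j$ to the right side:

$$\sum_{i\le j}\sigma_{ij}^4<4\lambda^2\Big(\sum_i\big[(\Theta^2)_{ii}\big]^2\Big)^2\le4\lambda^2\|\Theta^2\|_F^4=\tau^4 .\qquad∎$$

**Theorem 1** (Conservative threshold). *Fix the distribution of $X$, a level $\delta\in(0,1)$ and a constant $\mu\ge1$. For either choice of $C$, either choice of $\varepsilon$, and all $i,j$,*

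$$\limsup_{n\to\infty}\operatorname P\big(|\hat\Theta_{ij}-\Theta_{ij}|\ge t\big)<\delta .$$

*In particular, if $\Theta_{ij}=0$, then $\operatorname P(|\hat\Theta_{ij}|\ge t)<\delta$ for all sufficiently large $n$.*

*Proof.* By Lemma 1, $\hat\Sigma$ is invertible with probability tending to one, and $\hat\Theta\to\Theta$ in probability. Since $\mu\ge1$, $\varepsilon\ge\varepsilon_{\rm Eig}$ and $\sum_k\hat\alpha_k^{-4}=\|\hat\Theta^2\|_F^2$,

$$\sqrt n\,t\ \ge\ \sqrt n\,\varepsilon_{\rm Eig}\|\hat\Theta^2\|_F\ \xrightarrow{\ P\ }\ z\tau>0 .$$

The identity $\hat\Theta-\Theta=-\hat\Theta(\hat\Sigma-\Sigma)\Theta$ and Slutsky's lemma give

$$\sqrt n\,(\hat\Theta_{ij}-\Theta_{ij})\ \xrightarrow{\ d\ }\ -\theta_i^TZ\theta_j\sim\mathcal N(0,\sigma_{ij}^2).$$

As $\sigma_{ij}<\tau$ by Lemma 2, we conclude that

$$\limsup_{n\to\infty}\operatorname P\big(|\hat\Theta_{ij}-\Theta_{ij}|\ge t\big)\le G(z\tau/\sigma_{ij})<G(z)=\delta, \tag{3.5}$$

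where $z\tau/\sigma_{ij}=\infty$ if $\sigma_{ij}=0$. ∎

This completes the proof of the main theorem. At the usual significance levels, Lemma 2 also bounds the probability of reporting any false edge, with no correction for multiple testing.

**Corollary 1** (Simultaneous bound). *In Theorem 1, if $\delta\le0.05$, then*

$$\limsup_{n\to\infty}\operatorname P\Big(\max_{i,j}|\hat\Theta_{ij}-\Theta_{ij}|\ge t\Big)<\delta .$$

*Proof.* We first check that $x^4G(x)$ decreases for $x\ge z_0=\Phi^{-1}(0.975)\approx1.96$. Its logarithmic derivative is $4/x-1/m(x)$, where

$$m(x)=\frac{G(x)}{2\varphi(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds$$

is decreasing. The derivative is negative because $4m(x)\le4m(z_0)=0.1/\varphi(z_0)<1.72<x$.

Since $z\ge z_0$, it follows that $G(z\tau/\sigma_{ij})\le(\sigma_{ij}/\tau)^4\,\delta$. Sum the first inequality of (3.5) over $i\le j$ and apply Lemma 2. ∎

**Remark 1.** Popordanoska et al. (2022) use the smaller threshold $t'=\varepsilon_{\rm Eig}/\big(\hat\alpha_p(\hat\alpha_p-\varepsilon_{\rm Eig})\big)$. Here $\sqrt n\,t'\to z\sqrt{2\lambda}/\alpha_p^2$ in probability, while (3.4) gives $\sigma_{ij}\le\sqrt{2\lambda}/\alpha_p^2$. The proof of Theorem 1 therefore shows that their test also has asymptotic level at most $\delta$ for each entry.

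**Remark 2.** The earlier arguments assert that $\|\hat\Sigma-\Sigma\|_2\le\varepsilon_{\rm Eig}$ with probability at least $1-\delta$. Take $X\sim\mathcal N(0,I_p)$. Then $\lambda=2$, so $\sqrt n\,\varepsilon_{\rm Eig}\to2z$, and the diagonal entries of $Z$ are independent $\mathcal N(0,2)$ variables. The spectral norm dominates each diagonal entry in absolute value, so

$$\limsup_{n\to\infty}\operatorname P\big(\|\hat\Sigma-\Sigma\|_2\le\varepsilon_{\rm Eig}\big)\le\big(1-G(\sqrt2\,z)\big)^p .$$

The right side tends to zero as $p$ grows. For $\delta=0.05$, it is already below $1-\delta$ at $p=10$.

## 4 Finite Sample Studies

This section is not needed for the proof above. It shows that the sample size in Theorem 1 must be allowed to depend on the distribution, even under (3.3). The construction uses rare outliers, in the manner of Bahadur and Savage (1956).

**Theorem 2** (Failure at a fixed sample size). *Let $p=2$, $\mu=1$ and $0<\delta\le0.01$, and take either choice of $C$ and of $\varepsilon$. For every sufficiently large $n$, there is a distribution with all moments finite such that $\Theta_{12}=0$, inequality (3.3) holds whenever $\hat\Sigma$ is invertible, and*

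$$\operatorname P\big(|\hat\Theta_{12}|>t\big)>\delta .$$

*Proof.* It suffices to treat $\varepsilon_{\rm Trace}$, which gives the larger threshold. Let $J$ be the $2\times2$ matrix of ones, and let $0<\rho<1/2$ and $0<q<1$. With probability $q$, let $X$ be the outlier $\pm\sqrt{\rho/q}\,(1,1)^T$, with a fair sign. Otherwise draw $X$ from $\mathcal N\big(0,(I-\rho J)/(1-q)\big)$.

Then $\Sigma=\Theta=I$, so $\Theta_{12}=0$ and (3.3) is an equality with $\mu=1$. We will use the formula $(I+sJ)^{-1}=I-\frac{s}{1+2s}J$. Limits of random quantities below are in probability.

*Plug-in matrix.* Take $\rho=1/4$ and $q=n^{-2}$. With probability tending to one, there is no outlier. Conditionally on this event, the data are a sample from $\mathcal N(0,I-J/4)$ multiplied by a factor tending to one. Hence $t\to0$ and $\hat\Theta_{12}\to1/2$, and the rejection probability tends to one.

*Exact matrix.* Take $c=1.1\,\delta$, $q=c/n$ and $\rho=c/100$. An outlier $x$ then has $xx^T=(n/100)J$. By (2.1) and (3.1),

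$$\lim\operatorname{Tr}C=\lim\frac{\operatorname{Tr}\Gamma}{n}=\frac{3c}{10^4},\qquad\text{so}\qquad\varepsilon^2\to\frac{6.6\,\delta z^2}{10^4}.$$

The function $x^2G(x)$ decreases for $x\ge z_0$, by the proof of Corollary 1. Thus $\delta z^2\le0.01\cdot2.576^2<1/15$, and $\lim\varepsilon<0.0067$.

The probability of exactly one outlier tends to $ce^{-c}\ge c(1-c)>\delta$. Conditionally on this event, $\bar x\to0$ and $\hat\Sigma\to I+sJ$, where $s=(1-c)/100\ge0.00989$. Both eigenvalues of this limit are at least 1. Therefore

$$\lim t\le\frac{\sqrt2\cdot0.0067}{1-0.0067}<0.0096<\frac{s}{1+2s}=\lim|\hat\Theta_{12}| .$$

Hence $\liminf_n\operatorname P(|\hat\Theta_{12}|>t)\ge ce^{-c}>\delta$. ∎

**Remark 3.** With the exact matrix and $\mu\ge1$, the trace threshold becomes valid for every $n\ge2$ if $z$ is replaced by $\delta^{-1/2}$. Indeed, $\operatorname E\|\hat\Sigma-\Sigma\|_F^2\le2\operatorname{Tr}C=\delta\varepsilon^2$, so by Markov's inequality $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$ with probability at least $1-\delta$. On this event $\alpha_p\ge\hat\alpha_p-\varepsilon$, so either $t=\infty$ or

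$$\max_{i,j}|\hat\Theta_{ij}-\Theta_{ij}|\le\|\hat\Theta\|_2\,\|\hat\Sigma-\Sigma\|_2\,\|\Theta\|_2\le\frac{\varepsilon}{\hat\alpha_p(\hat\alpha_p-\varepsilon)}\le t .$$

This deterministic step is the one used by Wasserman et al. (2014) and Popordanoska et al. (2022). The order $\delta^{-1/2}$ cannot be improved, since the second example above applies to any positive multiplier $z$ with $\delta z^2\le1/15$.

## 5 Discussion

The quantile $z$ describes a single Gaussian variable. The earlier arguments apply it to the norm of a vector with $p(p+1)/2$ coordinates, and then carry the result through the spectrum to one entry of $\hat\Theta$. If the entry is selected first, its limit is a single Gaussian variable, and $\lambda$ bounds its variance through (3.4). The sum over eigenvalues in (3.2) is, to first order, the norm $\|\Theta^2\|_F$ scaled by $\varepsilon$, so individual eigenvalues and eigenvectors never need to be tracked.

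## 6 Conclusion

We have derived the conservative threshold theorem from the central limit theorem and one variance inequality. The result holds for both thresholds, with exact or estimated covariance, and justifies in large samples the value $\mu=1$ that Bounliphone and Blaschko chose empirically. For $\delta\le0.05$, it holds for all entries at once. The required sample size depends on the distribution, and this dependence cannot be removed.

## Appendix A: The original condition implies $\mu\ge1$

This appendix checks that the hypothesis of Theorem 1 is weaker than (3.3). The inequality needed is a case of that of Hoffman and Wielandt (1953), and we include a standard proof.

Let $a_1\ge\dots\ge a_p$ and $b_1\ge\dots\ge b_p$ be the eigenvalues of $\Theta$ and $\hat\Theta$, and put $a_{p+1}=b_{p+1}=0$. By the spectral theorem,

$$\Theta=\sum_k(a_k-a_{k+1})P_k,\qquad\hat\Theta=\sum_l(b_l-b_{l+1})Q_l,$$

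where $P_k$ and $Q_l$ are orthogonal projections of ranks $k$ and $l$. All coefficients are non-negative and $\operatorname{Tr}(P_kQ_l)\le\min(k,l)$, so

$$\operatorname{Tr}(\Theta\hat\Theta)\le\sum_{k,l}(a_k-a_{k+1})(b_l-b_{l+1})\min(k,l)=\sum_ka_kb_k .$$

Expanding the square gives

$$\|\hat\Theta-\Theta\|_F^2\ge\sum_k(a_k-b_k)^2=\sum_k\left(\frac1{\alpha_k}-\frac1{\hat\alpha_k}\right)^2 .$$

Hence $\mu\ge1$ as soon as (3.3) holds for one sample with $\hat\Sigma\ne\Sigma$. By Lemma 1, $\hat\Sigma\ne\Sigma$ with probability tending to one.
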